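# Ground State Energy of the L-Distance Minimal Dominating Set Problem on the Erdős–Rényi Giant Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state energy of the $L$-distance minimal dominating set problem is the least number of balls of radius $L$ that cover a graph. We determine it asymptotically for the giant component of $G(n,c/n)$, for every fixed $c>1$ and every $L=L(n)\to\infty$. Up to rounding it is $(1+o(1))nE_L$, where $E_L$ is given by a variational formula in one variable and has order $L^{-1}e^{-\theta(L-\log^*L)}$. Here $\theta=\theta(c)$ is explicit and $\log^*$ is the iterated logarithm. The formula remains valid when a single ball suffices. Consequently the radius of the giant component is concentrated on two consecutive values and equals $(\log n-\log\log n)/\theta+\log^*n+O(1)$. When the optimum tends to infinity, we also show that every optimal set has mean degree at least $L^{1-o(1)}$, and that the microcanonical entropy is asymptotically linear at constant multiples of the ground state energy.

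**Keywords:** $L$-distance minimal dominating set, giant component, radius, microcanonical ensemble, branching process.

## 1 Introduction

Statistical mechanics estimates the optimum of a random optimization problem by following the entropy down to the energy at which it vanishes. On a random regular graph all vertices have the same typical surroundings. On an Erdős–Rényi graph they do not, and rare vertices can decide the ground state. We study a problem in which rare vertices both create the constraints and provide the best way to satisfy them.

A vertex set $D$ is *$L$-dominating* if every vertex is within distance $L$ of $D$. The $L$-distance minimal dominating set (MDS) problem asks for such a set of least cardinality. We consider the largest component $\mathcal C$ of $G(n,c/n)$, with $c>1$ fixed, and write $\gamma_L$ for this cardinality. The inverse function $R_m=\min\{L:\gamma_L\le m\}$ is the $m$-centre radius, and $R_1$ is the radius of $\mathcal C$.

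Our starting point is the work of Habibulla [1], which extends the cavity treatment of dominating sets [2] to distance $L$. It predicts ground state energies of random regular graphs for $L\le3$ from the microcanonical entropy. For Erdős–Rényi graphs it reports algorithmic results up to $L=6$, and observes that the occupied vertices tend to have high degree.

Among rigorous results, the case $L=1$ has been studied closely when the mean degree tends to infinity [3, 4]. At fixed mean degree the closest work concerns the diameter. Its leading term was found in [5, 6]. Riordan and Wormald [7] determined it up to an error bounded in probability, and showed that it is not concentrated on a bounded number of values. The leading term of the radius can be read from their analysis of slowly growing neighbourhoods. For balls of a fixed radius $r$, the largest volume is asymptotically $\log n$ divided by the $(r+1)$-fold logarithm of $n$ [8, 9]. We know of no earlier result giving the order of $\gamma_L$ for growing $L$, or the radius beyond its leading term.

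We find the asymptotic value of $\gamma_L$ for every $L\to\infty$. The constraints that matter come from tall trees attached to the 2-core. The best centres are vertices whose balls are exceptionally large. The upper tail of the ball volume is governed by a tower of exponentials, and this produces the term $\log^*$.

Section 2 gives the formula for the ground state energy and states the theorems. Section 3 constructs a dominating set of that energy. Section 4 counts dominating sets at fixed energy and completes the proofs. Section 5 discusses the results.

## 2 Mean field theory

### 2.1 Ground state energy and entropy

Let $\mu\in(0,1)$ solve $\mu e^{-\mu}=ce^{-c}$, and put
$$\lambda=c-\mu,\qquad \kappa=\frac{\lambda^2}{c},\qquad \rho=\frac{\log(1/\mu)}{\log c},\qquad \frac1\theta=\frac1{\log c}+\frac1{\log(1/\mu)} .$$
Let $p_d=e^{-\lambda}\lambda^d/d!$, and define $\xi$ by $\mathbb P(\xi=d-1)=dp_d/\kappa$ for $d\ge2$. Thus $\xi$ is Poisson$(\lambda)$ conditioned to be positive, $\mathbb E\xi=c$ and $\mathbb P(\xi=1)=\mu$. Its generating function is $f(z)=(e^{\lambda z}-1)/(e^\lambda-1)$.

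Let $(Z_i)$ be the Galton–Watson process with offspring $\xi$ and $Z_0=1$. Put $W=\lim Z_i/c^i$ and $\varphi(s)=\mathbb Ee^{sW}$, so that $\varphi(cs)=f(\varphi(s))$. Let $V^{(d)}$ be a sum of $d$ independent copies of $W$. Let $q_h$ be the probability that a Poisson$(\mu)$ Galton–Watson tree has height $h$.

For $L\ge2$ define $\sigma=\sigma_L$ by $\varphi(\sigma)=L$. Put $\nu=(c-1)\kappa c^{-L}$ and $\Psi_0(y)=-\log(1-e^{-y})$, and set
$$I(t)=\sum_{d\ge2}\sum_{h\ge0}p_dq_h\,\mathbb E\Psi_0\big(tc^{-h}V^{(d)}\big),\qquad
E_L=\frac1{\theta L}\min_{t>0}\{\nu\sigma t+I(t)\}. \tag{1}$$

Informally, the balls around a vertex of the 2-core grow like $Vc^i$, and we call $V$ its weight. Each centre supplies entropy $\theta L$. Giving the centres total weight $n\nu t$ costs entropy $n\nu\sigma t$. They then cover the graph with probability about $e^{-nI(t)}$. The total entropy vanishes at $nE_L$ centres.

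We write *whp* for "with probability tending to one". The number of times that $\log$ must be applied to $x$ to reach a value at most $1$ is $\log^*x$.

**Theorem 1.** *Fix $c>1$ and $\varepsilon>0$, and let $L=L(n)\to\infty$. Then whp*
$$(1-\varepsilon)nE_L\le\gamma_L\le\lceil(1+\varepsilon)nE_L\rceil .$$
*Moreover $E_L\asymp L^{-1}e^{-\theta(L-\log^*L)}$, with constants depending only on $c$.*

**Theorem 2.** *Fix $c>1$, and let $1\le m=o(n)$. There are deterministic integers*
$$L_0=\frac{\log(n/m)-\log\log(n/m)}{\theta}+\log^*(n/m)+O(1)$$
*such that whp $R_m\in\{L_0,L_0+1\}$.*

The next theorem shows that avoiding high degrees costs exactly one unit of distance.

**Theorem 3.** *Fix $c>1$ and $\varepsilon,\delta>0$. Let $L\to\infty$ and $3\le\Delta\le L^{1-\delta}$. Then whp the least size of an $L$-dominating set of $\mathcal C$ with mean degree at most $\Delta$ lies between $(1-\varepsilon)nE_{L-1}$ and $\lceil(1+\varepsilon)nE_{L-1}\rceil$. If also $nE_L\to\infty$, then whp every minimum $L$-dominating set has mean degree greater than $L^{1-\delta}$.*

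**Theorem 4.** *Fix $c>1$ and $b>1$. Suppose that $L\to\infty$ and $nE_L\to\infty$. Let $\mathcal N$ be the number of $L$-dominating sets of $\mathcal C$ of size $\lfloor bnE_L\rfloor$. Then $\log\mathcal N/(\theta LnE_L)\to b-1$ in probability.*

Below, implicit constants may depend on $c$ and on other fixed parameters. The constant in $O(\eta)$ does not depend on $\eta$.

### 2.2 The branching process

Put $\psi=\log\varphi$ and $j=\lceil\log_c\log L\rceil$. Part (a) of the next lemma is classical; see [12].

**Lemma 5.**

(a) *The function $\varphi$ is finite, $\mathbb P(W\le v)=O(v^\rho)$, and $q_h\asymp\mu^h$.*

(b) *For fixed $\eta>0$ and large $s$, we have $\psi((1+\eta)s)\ge\psi(s)^2$. Also $\sigma_L\asymp c^{\log^*L}$.*

(c) *Uniformly for $\alpha$ in a compact subset of $(0,\infty)$,*
$$\mathbb P\big(\alpha Lc^{j-1}/\sigma\le Z_j\le L^3\big)\ge e^{-(\alpha+o(1))L}.$$

*Proof.* Let $g(u)=\log f(e^u)$, so that $\psi(cs)=g(\psi(s))$.

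(a) Since $g(u)=cu+O(u^2)$ near zero, the iterates $g^{\circ i}(s/c^i)$ are bounded for small $s>0$. Fatou's lemma and the functional equation show that $\varphi$ is finite.

The numbers $z_i=\varphi(-c^i)$ decrease to zero and satisfy $z_{i+1}=\mu z_i(1+O(z_i))$. Hence $z_i\asymp\mu^i$, and $\mathbb P(W\le v)\le e\varphi(-1/v)=O(v^\rho)$. The tails $r_h=\sum_{i\ge h}q_i$ satisfy $r_{h+1}=1-e^{-\mu r_h}$, which gives $q_h\asymp r_h\asymp\mu^h$ in the same way.

(b) For large $u$ we have $g(u)=\lambda e^u+O(1)$. With $u=\psi(s/c^2)$, convexity of $\psi$ gives
$$\psi((1+\eta)s)\ge g\big(g((1+\eta)u)\big)\ge g(3g(u))\ge\psi(s)^2 .$$
For a suitable constant $C$ and all large $u$, we also have $e^{u-C}+C\le g(u)\le e^{u+C}-C$. Iteration gives $\log^*\psi(c^i)=i+O(1)$, and hence the order of $\sigma_L$.

(c) The ratio $r=\psi''/(\psi')^2$ satisfies $r(cs)=g''/(g')^2+r(s)/g'$, with the derivatives of $g$ taken at $\psi(s)$. Since $g'\ge c$ and $g''/(g')^2\to0$, we get $r(s)\to0$.

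Put $v=\alpha L/(c\sigma)$, and choose $s$ with $\psi'(s)=(1+2\eta)v$. We have $\psi(c\sigma)=\lambda L+O(1)$ and $\psi'(s)\ge\psi(s)/s$, so (b) implies $s\le(1+\eta)c\sigma$. Under the law tilted by $e^{sW}$, the variable $W$ has mean $(1+2\eta)v$ and variance $o(v^2)$. Therefore
$$\mathbb P(W\ge(1+\eta)v)\ge\tfrac12e^{-s(1+3\eta)v}\ge e^{-(\alpha+O(\eta))L}.$$
Given $Z_j$, the variable $c^jW$ is a sum of $Z_j$ copies of $W$. Chernoff's bound gives
$$\mathbb P\big(W\ge(1+\eta)v,\ Z_j<vc^j\big)\le e^{-\Omega(vc^j)}=e^{-\omega(L)}.$$
Finally, $\mathbb P(Z_j>L^3)\le\varphi(1)e^{-L^3/c^j}$ by Jensen's inequality. Now let $\eta\to0$. ∎

Put $\chi(y)=\min(y^{-\rho/2},y^{-3\rho/2})$. By (a), $\mathbb P(V^{(d)}\le v)=O(v^{2\rho})$ uniformly in $d\ge2$. So the negative moments of order at most $3\rho/2$ are bounded. As $\mu=c^{-\rho}$, it follows that for $t\ge1$
$$q_h\,\mathbb E\chi\big(tc^{-h}V^{(d)}\big)=O\big(t^{-\rho}c^{-\rho|h-\log_ct|/2}\big). \tag{2}$$

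**Lemma 6.** *Let $t_*$ attain the minimum in (1). For large $L$,*
$$\nu\sigma t_*\asymp I(t_*)\asymp t_*^{-\rho}\asymp LE_L\asymp e^{-\theta(L-\log^*L)} .$$
*The ratio $E_{L+1}/E_L$ is bounded away from both $0$ and $1$.*

*Proof.* Since $\Psi_0=O(\chi)$, (2) gives $I(t)=O(t^{-\rho})$ for $t\ge1$. The term with $d=2$ and $h=\lfloor\log_ct\rfloor$ gives the matching lower bound. The function $I$ is continuous and decreasing. Hence $t_*\asymp(\nu\sigma)^{-1/(1+\rho)}$, and the displayed relations follow from Lemma 5(b). They also bound the ratio from below.

By convexity, $1\le\sigma_{L+1}/\sigma_L\le\log(L+1)/\log L$. Passing from $L$ to $L+1$ therefore multiplies $\nu\sigma$ by $1/c+o(1)$. Evaluating (1) at the old minimizer reduces its value by a fixed proportion. ∎

From here through Section 4.2, assume that $L\to\infty$ and that $m$ is a positive integer with $m\asymp nE_L$. Put $N=nLE_L$ and $k=\lfloor\log_ct_*\rfloor$. Lemma 6 gives $k\sim L/(1+\rho)$ and
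$$N\asymp mL\asymp n\mu^k,\qquad c^{L-k}\asymp\frac{\sigma n}{N},\qquad \theta L\le\log\frac nm\le\theta L+O(\log L). \tag{3}$$
In particular $N\to\infty$ and $n\ge e^{\theta L}$.

### 2.3 The core and its trees

We use the theorem of Ding, Lubetzky and Peres [10, Theorem 1]. It states that a graph property whose probability tends to zero in the following model also has probability tending to zero for $\mathcal C$.

1. Take a normal variable $\Lambda$ with mean $\lambda$ and variance $1/n$. Take $n$ independent Poisson$(\Lambda)$ variables and keep those that are at least $3$, conditioned on their sum being even. Form a random multigraph with these degrees.
2. Replace its edges by paths of independent Geometric$(1-\mu)$ lengths.
3. Attach an independent Poisson$(\mu)$ Galton–Watson tree to every vertex.

Let $n_d$ be the number of vertices of degree $d$ after step 2. Then whp
$$|n_d-np_d|\le Ld^2\sqrt{np_d}\qquad\text{for all }d\ge2. \tag{4}$$
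Indeed, whp $|\Lambda-\lambda|\le\sqrt{L/n}$ and no degree exceeds $\log n$. Chebyshev's inequality then handles $3\le d\le\log n$. Step 1 has $n\kappa(1-\mu)/2+O_{\mathbb P}(\sqrt n)$ edges, so $n_2=n\kappa\mu/2+O_{\mathbb P}(\sqrt n)$, and $\kappa\mu/2=p_2$.

Fix degrees $(d_x)$ satisfying (4). Let $H$ be the configuration multigraph obtained by pairing the $M=\sum d_x$ half-edges uniformly. Attach to each $x\in H$ an independent Poisson$(\mu)$ tree $T_x$, of height $h_x$.

*It suffices to show that, in this model, the probability that $H$ is connected and our conclusion fails tends to zero.* To see this, condition $\mathcal C$ on its core degrees and attached trees. Its core is then a uniform simple connected graph with those degrees. The multigraph $H$ is simple and connected with probability bounded below [11], because its degrees are at least two, converge in law with their second moment, and are not asymptotically all equal to two. So the conditional failure probability for $\mathcal C$ is at most a constant times the one for $H$. The latter is a function of the degrees and trees, and [10] transfers its convergence to zero in probability.

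The Cauchy–Schwarz inequality gives $\sum_d d^2z^d\sqrt{p_d}\le e^{O(z^2)}$ for $z\ge1$. Hence (4) implies
$$\sum_{d\ge2}|n_d-np_d|\,z^d\le n^{2/3}\qquad(1\le z\le L^{1/3}). \tag{5}$$
In particular $M=\kappa n+O(n^{2/3})$, and every fixed exponential moment of the degrees is bounded.

We explore $H$ from a vertex set $A$ by breadth-first search. *Generation $i$* consists of the half-edges at distance $i$ from $A$ that are still unpaired after all half-edges at smaller distances have been paired. Its size is $Z_i(A)$.

## 3 Construction of a dominating set

**Proposition 7.** *Fix $\varepsilon\in(0,1)$, suppose that $nE_L$ is bounded away from zero, and let $m=\lceil(1+\varepsilon)nE_L\rceil$. Then whp there is an $L$-dominating set consisting of $m$ vertices $u_1,\dots,u_m$ and $O(m/L^2)$ others. The $u_i$ are adjacent to distinct vertices of degree two.*

Call a random set *small* if whp it has $O(m/L^2)$ elements. A small set is whp empty when $m\le L$. Call a probability *negligible* if it is smaller than every fixed negative power of $L$.

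### 3.1 A covering lemma

For $0<s\le1$ put $\Psi_s(y)=((1-e^{-y})^{-s}-1)/s$. The next lemma is a quantitative relative of the mutual covering lemma [13]. Fractional moments are used in a similar way in [14], and the convexity step is related to the tensorization inequalities of [15].

**Lemma 8.** *Consider a finite set $X$ and $m$ pools of $Q$ candidates each. Each candidate covers each $x\in X$ independently with probability $1-e^{-y_x/m}$, where $y_x>0$. Let $Y$ be the least number of elements left uncovered by a choice of one candidate from every pool. With $\Psi=\sum_x\Psi_s(y_x)$,*
$$(\mathbb EY)^2\le\frac{|X|m}{2s}\,Q^{-s}e^{s\Psi/m}.$$

*Proof.* Let $Z$ count the choices that cover $X$. Fix one choice, and let $C$ be the event that it covers $X$. For $S\subseteq[m]$, let $P_S$ be the conditional probability of $C$ given the incidences of its candidates from the pools in $S$.

Given the incidences of all its candidates, the mean of $Z$ is at most $\sum_SQ^{m-|S|}P_S$. Concavity and subadditivity of $z^s$ give
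$$\mathbb EZ^{1+s}=Q^m\,\mathbb E[\mathbf 1_CZ^s]\le Q^m\sum_SQ^{s(m-|S|)}\,\mathbb EP_S^{1+s}.$$
With $q=|S|/m$, the last expectation is $\prod_xB_{y_x}(q)$, where
$$\begin{aligned}B_y(q)&=1-e^{-qy}+e^{-qy}\big(1-e^{-(1-q)y}\big)^{1+s}\\&=1-(1+s)e^{-y}\int_0^1\big(1-ze^{-(1-q)y}\big)^s\,dz .\end{aligned}$$
The integrand is concave in $q$, so $B_y$ is convex. Writing $\pi=1-e^{-y}$, we obtain
$$B_y(q)\le(1-q)\pi^{1+s}+q\pi\le\pi^{1+s}e^{qs\Psi_s(y)}.$$
Thus $\mathbb EZ^{1+s}\le(\mathbb EZ)^{1+s}(1+Q^{-s}e^{s\Psi/m})^m$. Hölder's inequality now yields
$$\mathbb P(Y=0)\ge\exp\big(-\tfrac msQ^{-s}e^{s\Psi/m}\big).$$
Changing the incidences of one element changes $Y$ by at most one. The bounded differences inequality gives $\mathbb P(Y=0)\le\exp(-2(\mathbb EY)^2/|X|)$. Comparing the two bounds proves the lemma. ∎

### 3.2 Short and tall trees

Let $\tau(A)=\min\{i:Z_i(A)\ge L^8\}$. As in [7], we treat the growth before and after this time separately.

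**Lemma 9.** *Fix $x\in H$.*

(a) *For $i\le k$, $\mathbb P(\tau(x)>i,\ H\text{ connected})\le L^{O(1)}\mu^{2i}$.*

(b) *Fix a set $A$ with $mL^{-10}\le|A|\le m$. Except with probability $e^{-L^2}$, if $\tau(x),\tau(A)\le L$ then*
$$\operatorname{dist}(x,A)\le\tau(x)+\tau(A)+L-k+O(\log L).$$

*Proof.* (a) On the event in question, at most $L^9$ pairings are made, and the explored vertices never hold more than $3L^8$ unpaired half-edges. Call a pairing to an explored vertex a *collision*. A generation contains one with conditional probability at most $L^{O(1)}/n$.

A pairing finds a vertex of degree two with probability at most $\mu_1=\mu+O(n^{-1/3})$. Put $F(u)=\mu_1u+(1-\mu_1)u^2$ and $u_0=1-L^{-8}$. Starting from $z$ half-edges, the probability of $a$ further generations without a collision, all smaller than $L^8$, is at most $u_0^{-L^8}F^{\circ a}(u_0)^z$. The iterates fall below $1/2$ in $O(\log L)$ steps, so $F^{\circ a}(u_0)\le L^{O(1)}\mu^a$ for $a\le L$.

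The exploration starts with at least two half-edges, and it cannot die out this early if $H$ is connected. The cases of zero, one, and at least two generations with a collision contribute at most $L^{O(1)}$ times $\mu^{2i}$, $\mu^i/n$ and $n^{-2}$ respectively. By (3), $1/n=O(\mu^i)$.

(b) Explore up to $\tau(x)$ and $\tau(A)$. If the explorations meet, we are done. Otherwise the exploration from $A$ has at least $b=\max(L^8,|A|)$ unpaired half-edges. Continue from $x$ for $P=\lceil nL^3/b\rceil$ pairings, or until one of these is reached. The probability that $P$ pairings all miss them is $e^{-\Omega(L^3)}$.

Only $O(nL^{-5})$ vertices are explored. By Cauchy–Schwarz, they account for a fraction $O(L^{-5/2})$ of $\sum d_v^2$. Each pairing is therefore a collision with probability $O(L^{-5/2})$. The number of new half-edges it creates is nonnegative, with conditional mean at least $c-O(L^{-5/2})$ and bounded second moment.

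From a generation of size $z\ge L^8$, make $\lfloor(1-L^{-2})z\rfloor$ pairings. By Chernoff bounds, except with probability $e^{-\Omega(L^4)}$, there are at most $zL^{-2}$ collisions and the next generation has size at least $(c-1/L)z$. Hence the $P$ pairings take at most $\log_c(n/|A|)$ generations. By (3), this is $L-k+O(\log L)$. ∎

Fix a large constant $K$, and let
$$X=\{x\in H:|h_x-k|\le K\log L\}.$$
We first dispose of the trees rooted outside $X$.

*Tall trees.* Bound $\mathbf 1\{h_x\ge i\}$ by the size of level $i$ of $T_x$. This gives $\mathbb E[|T_x|;h_x\ge i]=O(i\mu^i)$. By (3), the trees of height greater than $k+K\log L$ have a small set of vertices if $K$ is large. We occupy all these vertices.

*Short trees.* If $m>L^{10}$, occupy a fixed set $A$ of $\lceil m/L^2\rceil$ core vertices, so that $\tau(A)=0$. The set of $x$ for which Lemma 9(b) fails is small. If $m\le L^{10}$, then $n\le e^{2\theta L}$, and whp Lemma 9(b) holds for all $x$ and all singletons at once. In this case take $A=\{u_1\}$. We will ensure that $\tau(u_1)\le\lceil10\log_cL\rceil$.

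In both cases, apart from a small set of $x$, the set $A$ dominates $T_x$ unless $\tau(x)>k-h_x-O(\log L)$. By Lemma 9(a), the expected number of short trees with this property, on the event that $H$ is connected, is at most
$$L^{O(1)}\sum_{h<k-K\log L}n\mu^h\mu^{2(k-h)}\le mL^{O(1)}\mu^{K\log L}.$$
The exponent $O(1)$ does not depend on $K$. For large $K$ their roots form a small set, which we occupy.

It remains to dominate $T_x$ for $x\in X$. We may give up any small subset of $X$ and occupy it directly.

### 3.3 Candidates of large weight

Put $\eta=\varepsilon\theta/20$, and define $\alpha$ by $\alpha mL=n\nu\sigma t_*$. By Lemma 6, $\alpha$ is bounded away from zero. The choice of $m$ gives
$$mL(\theta-\alpha-10\eta)\ge nI(t_*). \tag{6}$$
Set
$$\ell=\Big\lfloor\frac{\eta L}{2\log c}\Big\rfloor,\qquad Q=\lceil e^{(\theta-\alpha-4\eta)L}\rceil,\qquad \mathcal D=\{d\ge2:p_d\ge e^{-(\theta-\eta)L}\}.$$
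All degrees in $\mathcal D$ are at most $L$. By Markov's inequality, whp $\sum_{x\in X}d_x\le mL^{O(1)}$, and $X$ contains a fraction $e^{-\Omega(L)}$ of the vertices of each degree in $\mathcal D$.

We expose part of $H$ by growing two forests, both by the following rule. Certain half-edges are the *particles* of generation zero. Each particle $e$ in turn draws one of the $M$ half-edges $e'$, uniformly and independently. If $e\ne e'$ and both are unpaired, we pair them. Whether or not this happens, the children of $e$ are the other half-edges at the vertex of $e'$, provided that this vertex is *allowed*. Otherwise $e$ has no children. A successful draw is uniform among the available partners, so a uniform completion of the pairing gives $H$ its correct law.

The allowed vertices are those with degree in $\mathcal D$ that lie outside a forbidden set. This set will contain a fraction $e^{-\Omega(L)}$ of each of these degree classes. The trees are then independent Galton–Watson trees. By (4), their offspring $\hat\xi$ satisfies
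$$\mathbb P(\hat\xi=d-1)=(1\pm e^{-\Omega(L)})\,\mathbb P(\xi=d-1)\qquad(d\in\mathcal D), \tag{7}$$
and the remaining mass is at zero.

A vertex is *repeated* if it is drawn twice, or if it is a starting vertex and is drawn. A particle is *damaged* if it or one of its ancestors sits at a repeated vertex. The line of descent of an undamaged particle is a path in $H$.

Both forests will have depth $O(L)$, and their expected number of draws will be $ne^{-\Omega(L)}$. So whp, for each $d\in\mathcal D$, the number of draws of allowed vertices of degree $d$ is $e^{-\Omega(L)}$ times the number of such vertices. Given the shape of the forest, the allowed vertices drawn are independent and uniform in their degree classes. Each particle is therefore damaged through an allowed vertex with conditional probability $e^{-\Omega(L)}$. Markov's inequality gives the following.

**(F)** *For all shapes outside a set of probability $o(1)$, a set of particles determined by the shape has more than a fraction $1/L$ damaged through allowed vertices with conditional probability $e^{-\Omega(L)}$.*

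*The first forest.* Forbid $X$. Choose a set $U$ of $\lfloor ne^{-\eta L}\rfloor$ vertices with $d_x=2$ and $h_x=0$; such a set exists whp. From one half-edge of each, grow a tree up to generation $\ell+1$, whose particles do not draw. The expected number of draws is $O(ne^{-\eta L/2})$.

Call a tree *successful* if generation $i+1$ has at least $(\alpha+\eta)Lc^i/\sigma$ particles for every $j\le i\le\ell$. We claim that this has probability at least $e^{-(\alpha+2\eta)L}$.

Apply Lemma 5(c) with $\alpha+3\eta/2$. The event there involves at most $L^4$ offspring variables. The chance that one of them corresponds to a degree outside $\mathcal D$ is at most $L^{O(1)}e^{-(\theta-\eta)L}$. By (6), this is much smaller than the probability of the event. On the rest of the event, (7) changes probabilities by a factor $1+o(1)$. After generation $j$, Doob's $L^2$ inequality gives the required growth with conditional probability $1-o(1)$. This proves the claim.

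By independence and (3), whp there are at least $mQe^{\eta L}/4$ successful trees. By (F), whp at least $mQ$ of them have at most a fraction $1/L$ of every generation damaged. In each of $mQ$ such trees, call the first vertex drawn a *candidate*. Divide the candidates into $m$ pools of size $Q$.

Each candidate $u$ is adjacent to its own vertex of $U$. It has a set $S_u$ of exactly
$$S=\lceil(\alpha+\eta/2)Lc^\ell/\sigma\rceil$$
unpaired half-edges within distance $\ell$, chosen among its undamaged particles. The sets $S_u$ are disjoint. The ball of radius $\lceil10\log_cL\rceil$ about $u$ has at least $L^9$ vertices. Hence $\tau(u)\le\lceil10\log_cL\rceil$, as required in Section 3.2.

### 3.4 Choice of the centres

*The second forest.* Forbid $X$, $U$ and every vertex drawn in the first forest. From all half-edges of each $x\in X$, grow a tree in which the generations $0,\dots,i_x$ draw, where
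$$i_x=L-1-h_x-\ell=\Theta(L).$$
By (3), the expected number of draws is at most $nL^{O(1)}c^{-\ell}$. Give up those $x$ that have degree greater than $L$ or are drawn in either forest. They form a small set.

A draw in $\bigcup_uS_u$ is a *hit*. Each draw is a hit with probability $\beta=mQS/M$, and a hit has no children. Suppose an undamaged particle of $x$ hits a half-edge of $S_u$ that no other particle hits. Then $\operatorname{dist}(x,u)\le i_x+1+\ell=L-h_x$, so $u$ dominates $T_x$.

We first count the hits. Independently for each $x$, couple its tree to a Galton–Watson process with offspring $\xi$ and $d_x$ initial particles. Let $V_x$ be the martingale limit of that process, and put $y_x=t_*c^{-h_x}V_x$. The following statements fail with negligible probability.

- The first $\lceil\sqrt L\rceil$ generations of the two processes agree, by (7).
- Both normalized martingales subsequently move by at most $c^{-\sqrt L/4}$, by Doob's inequality.
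- $V_x\ge c^{-\sqrt L/8}$, by Lemma 5(a).

Since $\mathbb E\hat\xi=c\pm e^{-\Omega(L)}$, the tree of $x$ then makes $(1+o(1))V_xc^{i_x+1}/(c-1)$ draws. The definitions of $\alpha$ and $\nu$ give
$$\beta\,\frac{V_xc^{i_x+1}}{c-1}=\Big(1+\frac\eta{2\alpha}+o(1)\Big)Qy_x .$$
The number of hits minus $\beta$ times the number of draws is a stopped martingale with variance at most $QL^{O(1)}$. Also $Q\ge e^{6\eta L}$ by (6). Chebyshev's inequality and (F) show that, except with negligible probability, $x$ makes at least $(1+\eta/(3\alpha))Qy_x$ hits from undamaged particles. Here the shape in (F) includes which draws are hits.

Take independent Poisson variables $P_x$ with means $Qy_x$, and retain the first $P_x$ of these hits. The $x$ that have too few form a small set, which we give up. For every $x$ given up, use $P_x$ fictitious uniform hits instead.

The positions of the hits in $\bigcup_uS_u$ are uniform, and independent of each other and of the rest of the forest. Hence the numbers of retained hits from $x$ to $S_u$ are independent Poisson variables with means $y_x/m$. This is the setting of Lemma 8.

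For $s\le\min(1,\rho/8)$ we have $\Psi_s^2=O(\chi)$ and $\Psi_s-\Psi_0=O(s\chi)$. Define $V_x$ independently for $x\notin X$ as well. By (2) and (5), the sum $\sum_{x\in H}\Psi_s(y_x)$ of independent terms has mean $nI(t_*)+O(sN)+o(N)$ and variance $O(N)$. For a small fixed $s$, it follows that whp
$$\sum_{x\in X}\Psi_s(y_x)\le nI(t_*)+\eta mL\le m\log Q-5\eta mL,$$
where the second inequality is (6). Since $|X|\le mL^{O(1)}$, Lemma 8 gives $\mathbb EY\le me^{-\Omega(L)}$. So there are candidates $u_1,\dots,u_m$, one from each pool, that receive a retained hit from all but a small set of $x\in X$.

It remains to discard hits that share a half-edge. Choose the $u_i$ knowing only which set $S_u$ each hit falls in. Let $\mathcal H_u$ be the number of all hits in $S_u$, retained or not. The conditional mean number of hits in $\bigcup_iS_{u_i}$ that share a half-edge is at most $\sum_i\mathcal H_{u_i}^2/S$.

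Whp the total number of hits is at most $mQL^{O(1)}$. Given this total, each $\mathcal H_u$ is binomial with mean at most $L^{O(1)}$. As $\log Q=O(L)$, the largest $\mathcal H_u$ in a pool has second moment at most $L^{O(1)}$. The expected loss is therefore at most $mL^{O(1)}/S=me^{-\Omega(L)}$.

We occupy the $u_i$ and the finitely many small sets above. This proves Proposition 7. ∎

## 4 Counting in the microcanonical ensemble

**Proposition 10.** *Fix $\delta,\varepsilon>0$, and let $m\asymp nE_L$ be a positive integer. Then whp each of the following families has at most $\exp(\theta mL-\theta N+\varepsilon N)$ members:*

(i) *the $L$-dominating sets of size at most $m$;*

(ii) *the $(L+1)$-dominating sets of size at most $m$ and total degree at most $mL^{1-\delta}$.*

We treat both families together. The *root* of a vertex of $T_x$ is $x$. In case (i), let $A=\emptyset$ and let $B$ be the set of roots of $D$. In case (ii), let $A=D\cap H$ and let $B$ be the set of roots of $D$ that are not in $A$. Considering a deepest vertex of $T_x$, we see that in both cases
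$$\min\{\operatorname{dist}(x,A)-1,\ \operatorname{dist}(x,B)\}\le L-h_x\qquad\text{whenever }h_x\le L. \tag{8}$$

### 4.1 Typical constraints

Fix a small $\eta>0$. Put $t_a=a\eta t_*$ and $t_a'=(1+5\eta)t_a$. Let $\bar a$ be the least integer with $(1-\eta)n\nu\sigma t_{\bar a}\ge\theta N$. By Lemma 6, $t_{\bar a}=O(t_*)$ uniformly in $\eta$.

Choose large constants $J_1,J_2,J_3$ in this order. In this section let $X=\{x:|h_x-k|\le J_1\}$. The *ball* of $x\in X$ means its ball of radius $J_2$ in $H$. Let $X^*$ consist of those $x\in X$ whose ball is disjoint from all the other balls and which satisfy $1\le Z_{J_2}(x)\le J_3$.

Let $\mathcal G$ be the event that the following three statements hold.

**(G1)** For $1\le a\le\bar a$,
$$\sum_{x\in X^*}\Psi_0\big(t_a'c^{-h_x-J_2}Z_{J_2}(x)\big)\ge nI(t_a')-\eta N.$$

**(G2)** The total degree of the vertices in the balls is at most $N\sqrt{\log L}$.

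**(G3)** Every set of at most $m$ core vertices has at most $N/\sqrt L$ vertices of $X$ within distance $j+J_2+1$.

**Lemma 11.** *The event $\mathcal G$ holds whp.*

*Proof.* Counting paths shows that a ball of fixed radius about a uniform vertex of $H$ has bounded expected total degree. The heights are independent of $H$, and $\mathbb P(x\in X)=O(N/n)$. This gives (G2) by Markov's inequality. It also shows that whp only $o(N)$ balls meet another ball.

For (G1), choose $J_1$ by (2) so that the omitted heights contribute at most $\eta N/4$ to each $nI(t_a')$. The numbers $t_a'c^{-h}$ now lie in a fixed compact subset of $(0,\infty)$. By local convergence in probability of the configuration model [16], the empirical law of $Z_{J_2}(x)$ over vertices of degree $d$ tends to the law of generation $J_2$ of the branching process with $d$ initial particles. Divided by $c^{J_2}$, this tends to $V^{(d)}$ as $J_2\to\infty$.

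By Fatou's lemma, we can choose $J_2$ and then $J_3$ so that whp the sum in (G1), without the disjointness condition, has conditional mean at least $nI(t_a')-\eta N/2$ given $H$. Its terms are conditionally independent and bounded, and its variance is $O(N)$. This proves (G1).

Since $\sum_xe^{d_x}=O(n)$, Jensen's inequality and (3) show that any $s\ge m$ vertices have total degree $O(sL)$. As $j=O(\log\log L)$, it follows that
$$\text{at most }me^{o(L)}\text{ half-edges lie within distance }j+J_2+1\text{ of any }m\text{ vertices.} \tag{9}$$
Given $H$, each vertex belongs to $X$ independently with probability $e^{-\Omega(L)}$. A given set therefore violates (G3) with probability $e^{-\Omega(N\sqrt L)}$. There are only $e^{O(N)}$ sets. ∎

### 4.2 Entropy at fixed energy

Condition on all the trees $T_x$. Fix a set $D$ that satisfies the size and degree restrictions of (i) or (ii). We bound the probability that $\mathcal G$ and (8) both hold. Write $d(A)$ and $d(B)$ for total degrees in $H$.

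*The cost of weight.* Explore $H$ up to generation $j$, starting $A$ at generation $-1$ and $B$ at generation $0$. In this subsection $Z_i$ denotes the generation sizes of this exploration. Put
$$z_i=\varphi\big((1-\eta)\sigma c^{-i}\big),\qquad\text{so that}\quad f(z_{i+1})=z_i .$$
By Lemma 5(b), $z_0\le e^{\sqrt{\log L}}$, and hence $\log z_{-1}=L^{o(1)}$. Consequently $z_{-1}^{d(A)}=e^{o(N)}$.

By (9), at most $me^{o(L)}$ pairings are made. Let $Y$ be the number of new half-edges created by a pairing in generation $i$. By (5),
$$\mathbb E\big[z_{i+1}^{Y}\mid\text{past}\big]\le(1+e^{-\Omega(L)})z_i .$$
The product, over all pairings, of the ratios $z_{i+1}^Y/((1+e^{-\Omega(L)})z_i)$ is thus a supermartingale. Generation $i$ makes at most $Z_i$ pairings, so telescoping gives $\mathbb Ez_j^{Z_j}\le e^{o(N)}z_0^{d(B)}$. Since $\log z_j\ge(1-\eta)\sigma c^{-j}$, we obtain for all $t\ge0$
$$\mathbb P(Z_j\ge n\nu tc^j)\le z_0^{d(B)}\exp\big(-(1-\eta)n\nu\sigma t+o(N)\big). \tag{10}$$

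*The cost of covering.* Condition on this exploration. Suppose that $Z_j<bc^j$, where $b=n\nu t_a$ and $1\le a\le\bar a$. Thus $b\asymp N/\sigma$.

Next explore each $x\in X$ up to generation $J_2$. Call $x\in X^*$ *intact* if its ball avoids the vertices found in the first exploration. If what has been revealed contradicts $\mathcal G$, stop. Otherwise (G3) shows that all but $o(N)$ members of $X^*$ are intact.

Contract each intact ball to one unexplored vertex of degree $Z_{J_2}(x)$. Put all other unpaired half-edges of explored vertices into generation $j$. By (G2), this generation has size at most $(1+o(1))bc^j$. Now continue the breadth-first search. These changes can only make a ball be reached earlier. By (8), each intact $x$ must be reached during the pairing of a generation with index at most
$$i_x=L-1-h_x-J_2 .$$

We claim that, except with probability $e^{-\omega(N)}$,
$$Z_i\le(1+\eta)bc^i\qquad(j\le i\le L-k+J_1-J_2). \tag{11}$$
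In this range $bc^i=O(nc^{J_1-J_2})$. While (11) holds, a pairing in generation $i$ creates a number of half-edges with a bounded exponential moment and conditional mean at most
$$c\big(1+e^{-\Omega(L)}+O(bc^i/n)\big).$$
The contracted vertices contribute only $O(N/n)$ to this mean, up to the factor $\sqrt{\log L}$ in (G2), and are included in the first error term.

By Bernstein's inequality, a bound $b_i\in[bc^i,2bc^i]$ on generation $i$ yields the bound
$$b_{i+1}=cb_i\big(1+i^{-2}+e^{-\Omega(L)}+O(bc^i/n)\big)$$
on the next generation, except with probability $\exp(-\Omega(bc^i/i^4))$. These probabilities sum to $e^{-\omega(N)}$, because $c^j/(j^4\sigma)\to\infty$. The product of the error factors is $1+o(1)+O(c^{J_1-J_2})$. This proves (11) for large $J_2$.

On the event (11), each intact $x$ must be reached within $(1+\eta)bc^{i_x+1}/(c-1)$ pairings. Generate these pairings by giving the unpaired half-edges independent exponential clocks of rate one, and always taking as partner the available half-edge with the smallest clock. The gaps between the clocks of successive partners are independent exponential variables. For large $J_2$, their rates are at least $(1-\eta)\kappa n$ up to the last deadline.

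There are at most $2J_1+1$ deadlines, each of order $n$. Except with probability $e^{-\Omega(n)}$, the deadline of every $x$ therefore occurs by clock time
$$\frac{(1+\eta)^2\,b\,c^{i_x+1}}{(1-\eta)(c-1)\kappa n}\le t_a'c^{-h_x-J_2}.$$
So each intact $x$ needs one of its own $Z_{J_2}(x)$ clocks to be below this value. These events are independent. The terms in (G1) are bounded, so omitting the members of $X^*$ that are not intact changes the sum by $o(N)$. The conditional probability of $\mathcal G$ and (8) is thus at most
$$\exp\big(-nI(t_a')+\eta N+o(N)\big)+e^{-\omega(N)}. \tag{12}$$

*Summation.* Split according to which interval $[t_{a-1},t_a)$ contains $Z_j/(n\nu c^j)$. By the definition of $E_L$,
$$(1-\eta)n\nu\sigma t_{a-1}+nI(t_a')\ge n\big(\nu\sigma t_a'+I(t_a')\big)-O(\eta)N\ge\theta N-O(\eta)N .$$
Values at least $t_{\bar a}$ are handled by (10) alone. Combining (10) and (12), the probability of $\mathcal G$ and (8) is at most $z_0^{d(B)}e^{-\theta N+O(\eta)N}$.

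By (5) and Markov's inequality, whp $\Sigma=\sum_x|T_x|z_0^{d_x}$ is at most $ne^{o(L)}$. In that case
$$\sum_{|D|\le m}z_0^{d(B)}\le\sum_{i\le m}\frac{\Sigma^i}{i!}\le\Big(\frac{e\Sigma}{m}\Big)^m\le e^{\theta mL+o(N)}.$$
Take $\eta$ small. Markov's inequality and Lemma 11 now prove Proposition 10. ∎

### 4.3 Proofs of the theorems

We may assume that $\varepsilon<1$. By Section 2.3, Propositions 7 and 10 hold for $\mathcal C$.

*Proof of Theorem 1.* Put $m=\lfloor(1-\varepsilon)nE_L\rfloor$. If $m=0$, the lower bound is trivial. Otherwise $m\asymp nE_L$ and $\theta mL-\theta N\le-\varepsilon\theta N$. Proposition 10(i), with error $\varepsilon\theta/2$, shows that whp $\gamma_L>m$.

For the upper bound, let $L_1$ be the least integer with $(1+\varepsilon/2)nE_{L_1}\le1$. Then $L_1\to\infty$, and $nE_{L_1}\asymp1$ by Lemma 6. Apply Proposition 7 with $\varepsilon/2$ and radius $\min(L,L_1)$. The additional vertices are absent when $m$ is bounded, and are $o(m)$ in number otherwise. The order of $E_L$ is given by Lemma 6. ∎

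*Proof of Theorem 2.* By Lemma 6, we can fix $\varepsilon>0$ such that $(1+\varepsilon)E_{L+1}\le(1-\varepsilon)E_L$ for all large $L$. Let $L_0$ be the least integer with $(1-\varepsilon)nE_{L_0}\le m$. Then $L_0\to\infty$, and Theorem 1 gives $\gamma_{L_0+1}\le m<\gamma_{L_0-1}$ whp. Moreover $E_{L_0}\asymp m/n$, which says that
$$\theta(L_0-\log^*L_0)+\log L_0=\log(n/m)+O(1).$$
Solving for $L_0$ gives the stated formula. ∎

*Proof of Theorem 3.* The lower bound follows as in Theorem 1 from Proposition 10(ii), applied with $L-1$ and $\delta/2$.

For the upper bound, apply Proposition 7 with $\varepsilon/2$ and radius $L'=\min(L-1,L_1)$. Replace each $u_i$ by its neighbour of degree two. The resulting set is $L$-dominating. By Markov's inequality, whp $\sum_ve^{\deg v}\le nL'$ in $G(n,c/n)$. By Jensen's inequality, the $O(m/L'^2)$ additional vertices then have total degree $O(m/L')$. The mean degree of the set is therefore $2+o(1)$.

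The last assertion follows from Theorem 1, because $E_L/E_{L-1}$ is bounded away from $1$. ∎

*Proof of Theorem 4.* The upper bound is Proposition 10(i). For the lower bound, put $m=\lfloor bnE_L\rfloor$ and count the supersets of one minimum set. Since whp $|\mathcal C|=\Theta(n)$, Theorem 1 and (3) give
$$\log\mathcal N\ge(m-\gamma_L)\log\frac{|\mathcal C|-\gamma_L}{m-\gamma_L}=(b-1+o_{\mathbb P}(1))\,\theta LnE_L .$$
∎

## 5 Discussion

For fixed $c>1$ and $L\to\infty$, the single formula (1) gives the ground state of the $L$-distance MDS problem on the giant component, from slowly growing $L$ up to the radius. It is the energy at which the entropy vanishes once the trees of height near $k$ and their surroundings are required to be typical. The radius is concentrated on two values, although the diameter is not concentrated on any bounded number of values. The reason is that the diameter depends on a few extreme trees, whereas a centre must serve about $\log n$ trees at once.

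Theorem 3 proves, for large $L$, a strong form of the preference for high degrees seen numerically in [1]. Theorem 4 shows that, on the scale of the ground state energy, the limiting entropy is concave but not strictly concave. To leading order, all energies on this scale correspond to the same inverse temperature $\theta L$.

The results are asymptotic in $L$, and they do not give exact energies at the small distances simulated in [1]. Our construction proves existence and is not an efficient algorithm when the number of centres is large. It remains open whether belief propagation decimation, or any polynomial-time algorithm, attains $(1+o(1))nE_L$ in that range.
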